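# Transferring Transition and Reward Probabilities without Knowing Which of Them Are Correct

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Transfer Learning, Sample Complexity, PAC-MDP, Imperfect Models.

**Abstract:** The TR-MAX algorithm of Oguni, Narisawa and Shinohara reuses the model of a source task, but it must be told where that model is accurate. We remove this assumption with an algorithm called TR-CHECK. Suppose that the source is wrong, in an arbitrary way, at $k$ unknown state-action pairs. For fixed accuracy, confidence, discount factor and number of actions, the sample complexity of TR-CHECK is $O(k\ln|S|)$, where $S$ is the state space. We prove that this is optimal for $k\le\sqrt{|S|}$, and that the optimal coefficient is $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(2\ln(1/\gamma))\big)$ as $\varepsilon\to0$, for $\gamma\ge1/2$. TR-CHECK can also use an unverified guess of the accurate pairs. With a correct guess it improves the bound of TR-MAX by the factor $V_{\max}/(\varepsilon(1-\gamma)^2)$, up to logarithms, and each error in the guess has an additive cost.

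## 1 INTRODUCTION

An agent that has solved one task should need little experience to solve a similar one. Transfer learning pursues this aim in many forms (Taylor and Stone, 2009). A direct one is to reuse the transition and reward probabilities of the source task.

In (Oguni et al., 2014), this idea is combined with R-MAX (Brafman and Tennenholtz, 2003). The resulting algorithm, TR-MAX, pays only for the state-action pairs at which the source is inaccurate. However, the set of accurate pairs is one of its inputs, and computing this set requires the true target model. The authors leave this difficulty as future work.

Later studies show that the difficulty is real. A single wrong pair at an unknown position can force a cost that scales with the number of states (Jiang, 2018). Positive results therefore add conditions. Examples are the conditions of (Jiang, 2018), a generative model with a known bound on the errors (Feng et al., 2019), predictions that do not undervalue optimal actions (Golowich and Moitra, 2022), and well-separated errors at reachable pairs (Qu et al., 2024). One can also discard the source. The known bounds are then linear in the number of non-zero transitions (Lattimore and Hutter, 2014) or in $|S||A|$ (Zhang et al., 2021).

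In this paper, we determine what can be achieved with no condition on the errors.

- With $k$ wrong pairs, the sample complexity of TR-CHECK is linear in $k$ and logarithmic in $|S|$ (Theorem 2). The algorithm knows neither the wrong pairs, nor their number, nor the zero transitions. To our knowledge, this is the first bound on the sample complexity of exploration that is sublinear in $|S|$ in this setting.
- Given a guess of the accurate pairs, TR-CHECK has a bound that improves on TR-MAX when the guess is right and remains valid when it is wrong (Theorem 3).
- The cost of an unknown error is governed by an explicit function $\Phi$, which is quasi-polynomial in $1/\varepsilon$ and exponential in the horizon. The same function gives a lower bound for every algorithm (Theorem 5).

## 2 PRELIMINARIES

Let $M=\langle S,A,T,R,\gamma\rangle$ be a finite MDP with $0<\gamma<1$. Playing $x=(s,a)$ yields a fresh sample, consisting of a reward in $[0,1]$ with mean $R(x)$ and a next state with law $T_x$. We regard the samples of each pair as drawn in advance. As in (Oguni et al., 2014), an upper bound $v=V_{\max}\in[1,1/(1-\gamma)]$ on the optimal action value $Q^*$ is known. For $0<\varepsilon\le v$ and $0<\delta<1$, put

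$$H=\frac1{1-\gamma},\qquad X=\frac{vH}{\varepsilon},\qquad \iota=\ln\frac{4|S||A|X}{\delta}.$$

A *row* is a pair $(r,p)$ of a number in $[0,1]$ and a distribution on $S$. Its *backup* of $f:S\to[0,v]$ is $r+\gamma pf$. The true backup is $B_xf=R(x)+\gamma T_xf$. We write $y_+=\max\{y,0\}$.

**Definition 1** (Kakade, 2003)**.** An algorithm $\mathcal A$ maps histories to distributions on $A$. Let $\mathbb E_t$ denote expectation given the history up to $s_t$, and let $V^{\mathcal A_t}(s_t)=\mathbb E_t\sum_{j\ge0}\gamma^jR(x_{t+j})$. Timestep $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\varepsilon$. The *sample complexity* is the number of mistakes. The algorithm is *PAC-MDP* if, with probability at least $1-\delta$, this number is polynomial in $|S|,|A|,1/\varepsilon,1/\delta$ and $H$.

**Definition 2** (Oguni et al., 2014)**.** The source task supplies a row $(R_h(x),T_{h,x})$ for each $x$. Let $P_\varepsilon$ be the set of pairs for which both $|R(x)-R_h(x)|$ and $\|T_x-T_{h,x}\|_1$ are at most $\varepsilon/(Hv)$. Let $Z_x=\{s':T_x(s')=T_{h,x}(s')=0\}$ and $|Z_{\min}|=\min_x|Z_x|$.

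The result that we improve is the following. Our proofs do not use it.

**Theorem 1** (Oguni et al., 2014, Theorem 2)**.** *Let $N=|S||A|-|P_\varepsilon|$. If TR-MAX is given $P_\varepsilon$ and all the sets $Z_x$, then with probability at least $1-\delta$ its sample complexity is*

$$O\Big(N\Big(|S|-|Z_{\min}|+\ln\frac N\delta\Big)X^3\ln\frac1\delta\ln\frac H\varepsilon\Big).$$

Its proof rests on a general theorem of (Strehl et al., 2009) whose conclusion has accuracy $4\varepsilon$, so it is understood up to a constant rescaling of $\varepsilon$. We fix the constant by calling a pair *useful* if it lies in $P_{\varepsilon/4}$, and *wrong* otherwise.

## 3 TR-CHECK

An agent that never doubts the source cannot find an action that the source undervalues. On the other hand, testing every pair may cost $|S|$ mistakes. TR-CHECK therefore tests pairs at random, so rarely that its policy remains near-optimal. The following function measures how long this takes.

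**Definition 3.** For $0<u\le v$, let

$$\Phi(u)=\max\Big\{\prod_{j=0}^d|A|\Big(1+\frac{g_j}{u}\Big)\ :\ d\ge0,\ g_0,\dots,g_d\ge0,\ u+\sum_{j=0}^d\gamma^jg_j\le\gamma^dv\Big\}.$$

Here $g_j$ is the apparent loss at step $j$ of a path. The constraint says that a discovery at the end of the path could repay these losses with a margin of $u$. Lemma 5 gives the growth of $\Phi$.

We use the parameters

$$\beta=\frac\varepsilon{64},\qquad \eta=\frac\beta H,\qquad \theta=\frac\beta{4v^2},\qquad D=\Big\lceil H\ln\frac v\beta\Big\rceil+1.$$

For a useful pair $x$ and any $f:S\to[0,v]$, we have

$$|R_h(x)+\gamma T_{h,x}f-B_xf|\le\frac{\varepsilon}{4Hv}\Big(1+\frac v2\Big)\le24\eta. \tag{1}$$

A *model* assigns a non-empty compact set $\mathcal C_x$ of rows to each pair. Its *plan* $Q$ and its *value function* $f$ form the unique fixed point of the $\gamma$-contraction

$$Q(x)=\min\Big\{v,\max_{(r,p)\in\mathcal C_x}(r+\gamma pf)\Big\},\qquad f(s)=\max_aQ(s,a). \tag{2}$$

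We assume exact planning and count only mistakes.

**Algorithm 1: TR-CHECK.**

Input: $S,A,\gamma,v,\varepsilon,\delta,T_h,R_h$ and a revision rule.

Initialize the model as the rule prescribes, and set $z_1=1$. For $t=1,2,\dots$:

1. Let $Q_t$ be the plan of the model stored at the start of timestep $\max\{1,t-D\}$. Put $V_t(s)=\max_aQ_t(s,a)$ and $\Delta_t(s,a)=V_t(s)-Q_t(s,a)$.
2. For each $a$, put $q_t(a)=z_t\big/\big(|A|(1+\Delta_t(s_t,a)/\beta)\big)$.
3. Let $a^*$ be the first action with $\Delta_t(s_t,a^*)=0$. Put $\pi_t(a)=q_t(a)$ for $a\ne a^*$, and give $a^*$ the remaining probability.
4. Play $a_t\sim\pi_t$ and observe the sample.
5. Put $z_{t+1}=\max\{1/H,\ q_t(a_t)/\pi_t(a_t)\}$.
6. Apply the revision rule to the stored model.

Step 2 is inverse gap weighting, known from bandit problems (Abe and Long, 1999; Foster and Rakhlin, 2020). The variable $z_t$ carries the allowance for exploration along the path. Delayed updates also appear in (Lattimore and Hutter, 2014).

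We give two revision rules. The first needs no further input.

**Batch rule.** Each $\mathcal C_x$ holds a single row, initially the source row. Let

$$\Lambda=20|S|^4|A|^4v/\eta,\qquad m=\big\lceil160H(v/\eta)^3\ln(12\Lambda/\delta)\big\rceil=O(HX^3\iota).$$

Cut the samples of each pair into $|S||A|$ consecutive batches of sizes $m,2m,4m,\dots$, and ignore later samples. Let $f$ be the value function of the stored model. Look for a pair whose stored row and the empirical row of its latest completed batch have backups of $f$ that differ by more than $25\eta$. If there is one, store that empirical row, recompute $f$, and repeat. No batch is stored twice, so the loop terminates.

**Confidence rule.** This rule takes an arbitrary guess $P\subseteq S\times A$. Pairs in $P$ start as *trusted*, with $\mathcal C_x$ holding only the source row. The other pairs start as *untrusted*, with $\mathcal C_x$ holding all rows and with $\bar\rho_x=2$.

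After the $n$th visit to $x$, let $(\hat R,\hat T)$ be its empirical row and $\hat b$ the support size of $\hat T$. Define a radius and a ball by

$$\rho=\frac{3\hat b}{n}\ln\frac{4|S||A|n}{\delta},\qquad \mathcal B=\Big\{(r,p):\big(\sqrt r-\sqrt{\hat R}\big)^2\le\rho,\ \big\|\sqrt p-\sqrt{\hat T}\big\|_2^2\le\rho\Big\}.$$

Set $\mathcal C_x=\mathcal B$ and $\bar\rho_x=\rho$, and mark $x$ untrusted, in either of two cases:

- $x$ is trusted, and no row of $\mathcal B$ has both $|r-R_h(x)|$ and $\|p-T_{h,x}\|_1$ at most $\varepsilon/(4Hv)$;
- $x$ is untrusted, $\bar\rho_x>\theta\eta$, and $\rho\le\bar\rho_x/2$.

Our main results are as follows.

**Theorem 2.** *Suppose that at most $k$ pairs are wrong, where $k\ge1$. With probability at least $1-\delta$, the sample complexity of TR-CHECK with the batch rule is*

$$O\big(k\,\iota\,H^2X^4\ln(2X)\,\Phi(\varepsilon/64)\big). \tag{3}$$

The number of states enters (3) only through the single logarithm $\iota$. In particular, the factor $|S|-|Z_{\min}|$ of Theorem 1 is absent.

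For the next theorem, let $b_x$ be the support size of $T_x$, and let $b(F)=\sum_{x\in F}b_x$ for a set $F$ of pairs. The algorithm does not know these numbers.

**Theorem 3.** *For any guess $P$, let $U=(S\times A)\setminus P$, and let $W$ be the set of wrong pairs in $P$. With probability at least $1-\delta$, the sample complexity of TR-CHECK with the confidence rule is*

$$O\Big(\Big[(1+b(U))\frac{X^2}{H}+b(W)\,HX^3\,\Phi(\varepsilon/64)\Big]\iota^3\Big). \tag{4}$$

In the setting of Theorem 1, we have $W=\emptyset$ and $b(U)\le N(|S|-|Z_{\min}|)$. Thus (4) replaces $X^3$ by $X^2/H$, up to logarithms, without being given $Z$. This rate per transition is the one obtained without transfer in (Lattimore and Hutter, 2014). The new feature of (4) is that it holds for every guess, and $\Phi$ multiplies only the errors in the guess.

**Corollary 1.** *There is a PAC-MDP algorithm that satisfies (3) and is given neither $P_\varepsilon$, nor $Z$, nor $k$.*

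*Proof.* If $\Phi(\varepsilon/64)\ge|S|^2|A|\iota^2$, use the confidence rule with $P=\emptyset$. Then (4) is polynomial and is dominated by (3). Otherwise use the batch rule, for which (3) is then polynomial. □

The general theorem of (Strehl et al., 2009) requires optimism, which fails here. We first prove a replacement for it, and then apply it to each rule.

**Lemma 1.** *For every $t$, we have $\mathbb E_t\sum_{j\ge0}\gamma^j\Delta_{t+j}(x_{t+j})\le2\beta$. Moreover, along every path,*

$$\prod_{j=0}^d\pi_{t+j}(a_{t+j})\ge\frac1H\prod_{j=0}^d\frac1{|A|(1+\Delta_{t+j}(x_{t+j})/\beta)}. \tag{5}$$

*Proof.* By induction, $q_t\le\pi_t$ and $1/H\le z_t\le1$. Since $\pi_t$ and $q_t$ differ only at an action with zero gap,

$$\mathbb E_t[\Delta_t(x_t)+\beta z_{t+1}]\le\sum_aq_t(a)(\Delta_t(s_t,a)+\beta)+\eta=\beta z_t+\eta.$$

Hence $\mathbb E_t\Delta_t(x_t)\le\beta z_t-\gamma\beta\,\mathbb E_tz_{t+1}+\eta$. The discounted sum telescopes to at most $\beta+H\eta=2\beta$. For (5), multiply the inequalities $\pi_i(a_i)\ge q_i(a_i)/z_{i+1}$ and use $z_t/z_{t+d+1}\ge1/H$. □

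**Lemma 2.** *Let $y_t\ge0$ be determined by the history up to $s_{t+1}$, and put $\xi_t=\min\{1,y_t+\dots+y_{t+D-1}\}$. For any $p>0$, with probability at least $1-\delta/3$, the number of timesteps with $\mathbb E_t\xi_t\ge p$ is at most $\frac{2D}p\big(\sum_ty_t+\ln\frac3\delta\big)$.*

*Proof.* Let $t_1$ be the first such timestep, and let $t_{i+1}$ be the first one at or after $t_i+D$. The windows $[t_i,t_i+D)$ are disjoint and cover all such timesteps. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the process $\exp\sum_{i\le n,\,t_i<\infty}(p/2-\xi_{t_i})$ is a supermartingale. By Ville's inequality, it stays below $3/\delta$ with probability at least $1-\delta/3$. In that case $np/2\le\sum_ty_t+\ln(3/\delta)$ whenever $t_n<\infty$. □

**Definition 4.** A timestep is a *revision* if the stored model is updated in it. Timestep $t$ is *settled* if none of the preceding $D$ timesteps is a revision. In that case $Q_t=\dots=Q_{t+D}$, and $Q_t$ is the plan of the currently stored model.

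A pair $x$ is *undervalued* at $t$ if $Q_t(x)<\min\{v,B_xV_t\}-26\eta$. Put $e_t(x)=Q_t(x)-B_xV_t$ and $\sigma_x(f)=R(x)+\gamma^2\operatorname{Var}_{T_x}(f)$. The *excess* at $t$ is

$$c_t=\big(e_t(x_t)-\theta\sigma_{x_t}(V_t)-26\eta\big)_+\big/v\ \in[0,1].$$

**Theorem 4.** *For any revision rule, let $J$ be the number of revisions, $C$ the total excess of the settled timesteps, and $K$ the number of timesteps at which an undervalued pair is played. With probability at least $1-2\delta/3$, the sample complexity of Algorithm 1 is at most*

$$JD+\frac{2Dv}\beta\Big(J+C+\ln\frac3\delta\Big)+\frac{2DvH\Phi(\beta)}\beta\Big(K+\ln\frac3\delta\Big). \tag{6}$$

*The last term can be omitted on runs in which no pair is ever undervalued.*

*Proof.* At most $JD$ timesteps are not settled. Fix a settled timestep $t$, and write $f=V_t$, $\Delta=\Delta_t$ and $e=e_t$. If $t$ is a mistake, then one of the following two cases holds, because $\varepsilon=64\beta$.

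*Case 1: $V^*(s_t)-f(s_t)>28\beta$.* Run a deterministic optimal policy $\pi^*$ in $M$ from a state $s$, producing pairs $x'_0,x'_1,\dots$. Let $d$ be the first index at which the pair is undervalued at $t$, and put

$$Y=\Big(\gamma^dv-\sum_{j=0}^d\gamma^j\Delta(x'_j)\Big)_+,$$

with $Y=0$ if there is no such index. Let $\psi(s)$ be the mean of $Y$, and let $G=(V^*-f)_+$. We claim that $G\le\psi+26\beta$.

For $x=(s,\pi^*(s))$, we have $V^*(s)-f(s)=Q^*(x)-Q_t(x)-\Delta(x)$. If $x$ is undervalued, this gives $G(s)\le(v-\Delta(x))_+=\psi(s)$. Otherwise $Q^*(x)-Q_t(x)\le26\eta+\gamma T_xG$, because $Q^*(x)=B_xV^*\le v$. Then

$$G(s)\le(26\eta+\gamma T_xG-\Delta(x))_+,\qquad \psi(s)\ge(\gamma T_x\psi-\Delta(x))_+,$$

where the second inequality is Jensen's. In both cases $G(s)-\psi(s)\le26\eta+\gamma\|(G-\psi)_+\|_\infty$, and the claim follows.

Thus $\psi(s_t)>2\beta$. Since $Y\le v$, we have $Y\ge\beta$ with probability at least $\beta/v$. Every path with $Y\ge\beta$ satisfies the constraint of Definition 3 with $u=\beta$, and in particular has $d\le D-1$. The plan is constant along such a path. By (5), the algorithm follows it with at least $1/(H\Phi(\beta))$ times the probability that $\pi^*$ does.

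These paths are disjoint events. Hence the algorithm plays an undervalued pair within $D$ timesteps with probability at least $\beta/(vH\Phi(\beta))$. Lemma 2, applied to the indicators of such plays, gives the last term of (6). If no pair is undervalued, then $\psi=0$ and Case 1 cannot occur.

*Case 2: $f(s_t)-V^{\mathcal A_t}(s_t)>36\beta$.* Let $y_i=1$ at revisions, $y_i=c_i$ at the other settled timesteps, and $y_i=0$ elsewhere. Then $\sum_iy_i\le J+C$. By Lemma 2, it suffices to prove $\mathbb E_t\xi_t\ge\beta/v$. Suppose the contrary.

Let $\nu$ be the least $j\le D$ with $y_t+\dots+y_{t+j-1}\ge1$, or $\nu=D$ if there is none. All timesteps $t+j$ with $j<\nu$ are settled. Therefore

$$\sum_{j<\nu}c_{t+j}\le2\xi_t,\qquad \gamma^\nu v\le\beta+v\xi_t.$$

Write $\langle h\rangle=\mathbb E_t\sum_{j<\nu}\gamma^jh(x_{t+j})$ and $\sigma(x)=\sigma_x(f)$. By Lemma 1 and the definition of the excess,

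$$\langle R\rangle\le V^{\mathcal A_t}(s_t)\le v,\qquad\langle\Delta\rangle\le2\beta,\qquad\langle e_+\rangle\le\theta\langle\sigma\rangle+28\beta.$$

We now use a total variance argument, as in (Lattimore and Hutter, 2014). For $x=(s,a)$,

$$f(s)-\gamma T_xf=R(x)+\Delta(x)+e(x). \tag{7}$$

Factoring $f(s)^2-(\gamma T_xf)^2$ gives

$$\gamma^2\operatorname{Var}_{T_x}(f)\le\big[\gamma T_x(f^2)-f(s)^2\big]+2v\big(R(x)+\Delta(x)+e(x)_+\big).$$

The bracket telescopes to at most $v^2$. Using $1\le v$ and $\beta\le v/64$, we obtain

$$\langle\sigma\rangle\le v+v^2+2v(v+30\beta+\theta\langle\sigma\rangle)\le5v^2+\langle\sigma\rangle/128.$$

Hence $\langle\sigma\rangle\le8v^2$ and $\langle e_+\rangle\le30\beta$. Summing (7) now yields

$$f(s_t)=\langle R+\Delta+e\rangle+\mathbb E_t[\gamma^\nu f(s_{t+\nu})]\le V^{\mathcal A_t}(s_t)+34\beta,$$

which contradicts the assumption of Case 2. □

The batch rule tests each batch on value functions that depend on the same data, and a batch may be much smaller than $|S|$. We therefore bound the total size of the misleading batches, instead of trying to exclude them.

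For a batch $\alpha$, let $x_\alpha$ be its pair, $n_\alpha$ its size, and $\hat B_\alpha$ its empirical backup. Let $\omega$ be a sequence of distinct batches, of length $|\omega|\ge0$. *Model $j$ of $\omega$* is obtained from the source by storing the first $j$ batches of $\omega$ in order. Call $\alpha$ *misleading for $\omega$* if $|\hat B_\alpha f-B_{x_\alpha}f|>\eta$ for the value function $f$ of one of the models $0,\dots,|\omega|$.

**Lemma 3.** *With probability at least $1-\delta/3$, for every $\omega$, the batches that are misleading for $\omega$ have total size at most $|\omega|m/4$.*

The proof takes a union bound over update orders, as in (Zhang et al., 2024), and fixes one value on a grid, as in (Agarwal et al., 2020). The additional step is to hide a random subset of the batches, which decouples many pairs at once.

*Proof.* A *certificate* consists of a sequence $\omega$, a non-empty set $\mathcal D$ of batches, and three items for each $\alpha\in\mathcal D$: an index $j_\alpha\le|\omega|$, a sign $\chi_\alpha$, and a multiple $u_\alpha\in[0,v]$ of $\eta/4$. Let $Q_\alpha$ and $f_\alpha$ be the plan and value function of model $j_\alpha$. The certificate is *valid* if, for all $\alpha\in\mathcal D$,

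$$\chi_\alpha(\hat B_\alpha f_\alpha-B_{x_\alpha}f_\alpha)>\eta,\qquad 0\le Q_\alpha(x_\alpha)-u_\alpha\le\eta/4.$$

Fix a certificate, and put $n=\sum_{\alpha\in\mathcal D}n_\alpha$. We show that it is valid with probability at most $e^{-\kappa n}$, where $\kappa=\eta^3/(32Hv^3)$.

For $\mathcal I\subseteq\mathcal D$ and $\alpha\in\mathcal I$, alter the equations (2) of model $j_\alpha$ as follows. Set $Q(x_\alpha)=u_\alpha$. Set $Q(x)=0$ at every other pair whose stored row comes from a batch in $\mathcal I$, and call these pairs *hidden*. Let $g_{\alpha,\mathcal I}$ be the resulting value function. It does not depend on the data of any batch in $\mathcal I$.

With $\mu=\eta/(2v^2)$, put

$$Y_{\mathcal I}=\sum_{\alpha\in\mathcal I}n_\alpha\Big[\mu\chi_\alpha\big(\hat B_\alpha g_{\alpha,\mathcal I}-B_{x_\alpha}g_{\alpha,\mathcal I}\big)-\frac{\mu^2v^2}2\Big].$$

Condition on the data outside $\mathcal I$. The sampled backups are then independent and lie in $[0,2v]$, so Hoeffding's lemma gives $\mathbb Ee^{Y_{\mathcal I}}\le1$.

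Now let $\mathcal I$ contain each element of $\mathcal D$ independently with probability $\zeta=\eta/(4Hv)$. Let $\bar Y$ be the average of $Y_{\mathcal I}$ over this choice, with the data fixed. By Jensen's inequality, $\mathbb Ee^{\bar Y}\le1$.

Suppose that the data make the certificate valid. The alterations only lower action values, so $h=f_\alpha-g_{\alpha,\mathcal I}\ge0$ by monotonicity of (2). Let $x$ be the greedy pair of $Q_\alpha$ at a state $s$. Then:

- $h(s)\le\eta/4$ if $x=x_\alpha$;
- $h(s)\le v$ if $x$ is hidden;
- $h(s)\le\gamma ph$ otherwise, where $p$ is the stored distribution of $x$.

So $h(s)$ is at most $\eta/4$ plus $v$ times the expected discounted number of visits to hidden pairs under the greedy policy in the unaltered model $j_\alpha$. That Markov chain does not depend on $\mathcal I$. Given $\alpha\in\mathcal I$, each pair is hidden with probability at most $\zeta$. The average $\bar g_\alpha$ of $g_{\alpha,\mathcal I}$ given $\alpha\in\mathcal I$ thus satisfies

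$$0\le f_\alpha-\bar g_\alpha\le\eta/4+\zeta Hv=\eta/2.$$

It follows that $\chi_\alpha(\hat B_\alpha\bar g_\alpha-B_{x_\alpha}\bar g_\alpha)\ge\eta/2$. Backups are affine, so

$$\bar Y\ge\zeta n(\mu\eta/2-\mu^2v^2/2)=\kappa n.$$

Markov's inequality gives the claimed bound $e^{-\kappa n}$.

There are $L=|S|^2|A|^2$ batches. Hence the number of certificates with $|\omega|=j$ and $|\mathcal D|=i$ is at most

$$L^j\big[2L(L+1)(4v/\eta+1)\big]^i\le\Lambda^{i+j}.$$

If the lemma's conclusion fails, some valid certificate has $n>jm/4$. Since also $n\ge im$, it has $n\ge(i+j)m/5$. The probability of this is at most

$$\sum_{i\ge1,\,j\ge0}\big(\Lambda e^{-\kappa m/5}\big)^{i+j}\le\sum_{i\ge1,\,j\ge0}(\delta/12)^{i+j}\le\delta/3.\qquad\square$$

*Proof of Theorem 2.* Assume the event of Lemma 3. Let $\omega$ be the sequence of batches stored during the run. At most $|\omega|/4$ batches are misleading for it.

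Each replacement involves two rows whose backups differ by more than $25\eta$. By (1), either it is the first replacement at a wrong pair, or one of the two rows comes from a misleading batch. A batch takes part in at most two replacements. Hence $|\omega|\le k+|\omega|/2$, so $J\le|\omega|\le2k$, and the misleading batches have total size at most $km/2$.

The last batch of a pair is never misleading, because its size $2^{|S||A|-1}m$ exceeds $|S|^2|A|^2m/4\ge|\omega|m/4$. Any other batch $\alpha$ is the latest completed one for at most $2n_\alpha$ visits to its pair.

At a settled timestep, the stored backup of $V_t$ at $x_t$ is within $26\eta$ of $B_{x_t}V_t$, except possibly in two situations:

- $x_t$ is wrong and has no completed batch;
- the latest completed batch of $x_t$ is misleading.

Each situation occurs at most $km$ times. At all other settled timesteps, $c_t=0$ and $x_t$ is not undervalued. Thus $C\le2km$ and $K\le2km+2kD$. Theorem 4 gives $O(kmDX\Phi(\beta))$, which is (3). □

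We turn to the confidence rule.

**Lemma 4.** *With probability at least $1-\delta/3$, every ball $\mathcal B$ contains the true row of its pair. If a ball of radius $\rho$ contains both $(r,p)$ and the true row of $x$, then for every $f:S\to[0,v]$,*

$$|r+\gamma pf-B_xf|\le6v\sqrt\rho,\qquad r+\gamma pf-B_xf\le\theta\sigma_x(f)+16\rho/\theta. \tag{8}$$

*Proof.* Fix $x$ and $n$. Put $\ell=3\ln(4|S||A|n/\delta)$ and $y=|S|ne^{-\ell}\le\delta/(64|S||A|n^2)$.

There are at most $(|S|n)^j$ empirical distributions with support size $j$. Each such distribution $q$ occurs with probability at most $e^{-n\mathrm{KL}(q\|T_x)}$ (Cover and Thomas, 2006, Chapter 11), and $\mathrm{KL}(q\|T_x)\ge\|\sqrt q-\sqrt{T_x}\|_2^2$. So the transition constraint fails with probability at most $\sum_{j\ge1}y^j\le2y$.

The binary relative entropy of $\hat R$ from $R(x)$ exceeds $\ell/n$ with probability at most $2e^{-\ell}$ (Hoeffding, 1963). So the reward constraint also fails with probability at most $2y$. Summing over $x$ and $n$ proves the first statement.

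Put $h=4\rho$ and $q=T_x$. Both $(\sqrt r-\sqrt{R(x)})^2$ and $\|\sqrt p-\sqrt q\|_2^2$ are at most $h$. Hence $|r-R(x)|$ and $\|p-q\|_1$ are at most $2\sqrt h$, which gives the first inequality of (8).

For the second, write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ and apply this to $f-qf$. By the Cauchy–Schwarz inequality,

$$(p-q)f\le hv+2\sqrt{h\operatorname{Var}_q(f)}.$$

Similarly, $r-R(x)\le h+2\sqrt{hR(x)}$. Now use $2\sqrt{hw}\le\theta w+h/\theta$ for $w\ge0$, together with $1\le v\le1/\theta$. □

*Proof of Theorem 3.* Assume the event of Lemma 4. A useful pair in $P$ then stays trusted. By (1), it is never undervalued and contributes no excess. Every other pair is revised $O(\iota)$ times, since its stored radius starts at no more than $2$ and is at least halved at each further revision, until it is at most $\theta\eta$. Thus $J=O((|U|+|W|)\iota)$.

The stored set of an untrusted pair contains its true row. Such a pair is therefore not undervalued in the plan of that model. Suppose that it is played at a settled timestep after $n\ge1$ earlier visits, and that $c_t>0$. By (8), $\bar\rho_x>\theta\eta$. The rule then ensures $\bar\rho_x\le2\rho$, where $\rho$ is the radius computed after visit $n$. In particular $\rho>\theta\eta/2$, which implies $\ln n=O(\iota)$. By (8) again,

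$$c_t\le\frac{32\rho}{\theta v}=O\Big(\frac{b_x\iota v}{n\varepsilon}\Big).$$

Summing over $n$, and allowing excess $1$ for the first visit, the pair contributes $O(b_x\iota^2v/\varepsilon)$ to $C$ while it is untrusted.

Finally, let $x\in W$. There is an $n_x=O(b_xX^2\iota)$ such that the radius after $n_x$ visits is at most $(\eta/(3v))^2$. If $x$ is still trusted after that visit, its ball contains a row within the tolerance of the source row. By the calculation in (1) and the first inequality of (8), the source backup is then within $26\eta$ of $B_xf$ for every $f$. In that case the source row never causes excess or undervaluation. In every other case, $x$ is played at most $n_x+D$ times while $Q_t$ uses its source row.

Altogether,

$$C=O\big((b(U)+b(W))\iota^2v/\varepsilon+b(W)X^2\iota\big),\qquad K=O(b(W)X^2\iota).$$

If $W=\emptyset$, no pair is ever undervalued. Substituting into (6), with $D=O(H\iota)$, proves (4). □

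The special case in which $T=T_h$ is known, treated separately in (Oguni et al., 2014), is improved in the same way. Restrict all rows to $p=T_{h,x}$ and put $\hat b=1$. The proof then gives (4) with every $b_x$ replaced by $1$.

## 4 LOWER BOUND

We show that the factors $k$, $\ln|S|$ and $\Phi$ are needed, and so is randomization. Hiding an altered leaf in a tree is a familiar device; compare (Jiang, 2018). Here the leaf values are chosen so that searching the tree without making mistakes is as slow as Definition 3 allows.

**Theorem 5.** *Let $\gamma\ge1/2$, $|A|\ge2$, $k\ge1$ and $u=96\varepsilon\le v$. Put*

$$\Psi=|A|^{1+\ln(v/u)/\ln(1/\gamma)},\qquad n=\Big\lfloor\frac{|S|-2}{2k\Psi}\Big\rfloor,$$

*and assume $n\ge1$. There is a source task with the following property. For every algorithm, some target differs from the source at $k$ pairs, has the same zero transitions, and causes at least $k\tau/2$ mistakes with probability at least $1/2$. Here $\tau$ may be any of:*

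*(a) $\tau=\lfloor\Phi(u)/4\rfloor$, if $n\ge2\Phi(u)$;*

*(b) $\tau=\lfloor\frac18\max\{1,\Phi(u)/\Psi\}\log_3n\rfloor$, if $n\ge64\tau^2$;*

*(c) $\tau=\lfloor n/4\rfloor$, if the algorithm is deterministic.*

*Proof.* Let $d,g_0,\dots,g_d$ attain $\Phi(u)$. Then $|A|^{d+1}\le\Psi$. Name one action $1$, and assume $\tau\ge1$.

*The source.* There are $k$ groups of $n$ rooms. A room is a complete $|A|$-ary tree with levels $0,\dots,d+1$, deterministic moves and zero rewards. It has at most $2\Psi$ states. A *leaf* $\ell=(a_0,\dots,a_{d+1})$ is a state-action pair at the last level. It leads to a state $s^+$ with probability

$$p_\ell=\frac12-\frac1{8v}\sum_{j=0}^d\gamma^{j-d}g_j\mathbf 1[a_j\ne1]-\frac18\mathbf 1[a_{d+1}\ne1]\ \in\Big[\frac14,\frac12\Big],$$

and otherwise to a state $s^-$. These two states pay $v/H$ and $0$, respectively. Under every action, each stays put with probability $\gamma$ and otherwise moves to the root of a uniformly random room. The run starts at $s^-$, and any unused states are unreachable.

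*The targets.* In each group, choose one room and one of its leaves with $a_{d+1}\ne1$. Call this leaf the *treasure*, and change its probability to $3/4$.

In the source and in every target, all values are at most $v$. Also $\Gamma=V^*(s^+)-V^*(s^-)=v/(1+\gamma)$, so $\gamma^2\Gamma\ge v/6$. In a room without a treasure, let $G_j(a)$ be the gap $V^*-Q^*$ of action $a$ at level $j$. Then $G_j(1)=0$, and for $a\ne1$,

$$G_j(a)=\frac{\gamma^2\Gamma g_j}{8v}\ge\frac{2\varepsilon g_j}u\quad(j\le d),\qquad\gamma^{d+1}G_{d+1}(a)=\frac{\gamma^{d+2}\Gamma}8\ge2\varepsilon. \tag{9}$$

*Dirty timesteps.* At a timestep inside any room, let $L$ be the conditional expectation of the discounted sum of the numbers $G_j(a_j)$ over the rest of the current descent. Descents have the same dynamics in all tasks, so $L$ depends only on the history and the algorithm. Call the timestep *dirty* if $L>\varepsilon$, and *clean* otherwise.

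In a room without a treasure, a dirty timestep is a mistake, because $V^*-V^{\mathcal A_t}$ is the expected discounted sum of all future gaps.

In a room with a treasure, a clean timestep at the root is a mistake. Indeed, by (9), the descent reaches the treasure with probability at most $1/2$, and every other leaf loses at least $\gamma^{d+2}\Gamma/4\ge4\varepsilon$.

*Clean descents are slow.* Give each leaf the weight

$$w(\ell)=\frac{G_{d+1}(a_{d+1})}\varepsilon\prod_{j=0}^d\Big(\gamma+\frac{G_j(a_j)}\varepsilon\Big).$$

By (9), the total weight $\bar w$ is at least $2\Phi(u)$. The largest weight $w^*$ is at least $2\max\{1,\Phi(u)/\Psi\}$. We claim that, given any history ending at a root,

$$\sum_\ell w(\ell)\Pr[\text{the descent is entirely clean and ends at }\ell]\le1. \tag{10}$$

At a history ending at level $j$, let $y$ be the conditional expectation of

$$G_{d+1}(a_{d+1})\prod_{i=j}^d\big(\gamma+G_i(a_i)/\varepsilon\big)$$

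times the indicator that the descent is clean from this timestep on. We prove $y\le\min\{L,\varepsilon\}$ by backward induction. At a dirty timestep, $y=0$. At a clean timestep on the last level, $y=L\le\varepsilon$. At any other clean timestep, let $y_a,L_a$ be the values after action $a$. Then

$$y=\sum_a\Pr[a]\Big(\gamma+\frac{G_j(a)}\varepsilon\Big)y_a\le\sum_a\Pr[a]\big(\gamma L_a+G_j(a)\big)=L\le\varepsilon.$$

At the root, this is (10).

*Counting mistakes.* Choose the treasures independently across groups. The room is uniform, and the leaf is drawn from a law specified below. A room *becomes dirty* at its first dirty timestep. Let $E_i$ be the event that room $i$ becomes dirty within its first $\tau$ descents and is among the first $\tau$ rooms of its group to become dirty. Call a group *solved* if $E_i$ holds for its treasure room $i$.

Almost surely, every room is entered infinitely often. An unsolved group thus has either $\tau$ clean root visits in its treasure room, or $\tau$ other rooms that become dirty. In both cases it contains $\tau$ mistakes.

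It suffices to show that each group is solved with probability at most $1/4$. Markov's inequality then leaves at least $k/2$ groups unsolved with probability at least $1/2$, and the same holds for some fixed target.

Fix a group and the treasures of the other groups. Write $\Pr_{i,\ell}$ for the law of the run with treasure $(i,\ell)$, and $\Pr_0$ for the law with no treasure in this group. At most $\tau$ of the events $E_i$ occur in any run, so $\sum_i\Pr_0[E_i]\le\tau$.

Let $Y_{i,\ell}$ count the plays of $(i,\ell)$ during the first $\tau$ descents of room $i$ and before that room becomes dirty. Each play multiplies the likelihood ratio of $\Pr_{i,\ell}$ to $\Pr_0$ by at most $3$. When $E_i$ occurs, this is known as soon as room $i$ becomes dirty. Hence, for every integer $h\ge0$,

$$\Pr\nolimits_{i,\ell}[E_i]\le\Pr\nolimits_{i,\ell}[Y_{i,\ell}>h]+3^h\Pr\nolimits_0[E_i]. \tag{11}$$

Averaged over $i$, the last term is at most $3^h\tau/n$.

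For (a), draw $\ell$ with probability $w(\ell)/\bar w$ and take $h=0$. The two laws agree until the first outcome of $(i,\ell)$ is observed, so $\Pr_{i,\ell}[Y_{i,\ell}>0]=\Pr_0[Y_{i,\ell}>0]$. By (10), the average of this probability is at most $\tau/\bar w\le1/8$. Also $\tau/n\le1/8$.

For (b), fix a leaf of weight $w^*$ and take $h=\lfloor\frac12\log_3n\rfloor$. By (10) and Markov's inequality, the first term of (11) is at most $\tau/(w^*(h+1))\le1/8$. The second averages to at most $\tau/\sqrt n\le1/8$.

For (c), fix the same leaf and take $h=0$. From a clean root, a deterministic algorithm reaches this leaf with a probability that is at most $1/2$ and is either $0$ or $1$. Thus $Y_{i,\ell}=0$, and (11) averages to at most $\tau/n\le1/4$. □

Theorems 2 and 5(a) match for large state spaces, uniformly in $\gamma\ge1/2$ and $|A|\ge2$, up to a constant rescaling of $\varepsilon$ and a factor $\iota\cdot\mathrm{poly}(X)$. We now make the resulting rate explicit.

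**Lemma 5.** *For fixed $\gamma$, $|A|$ and $v$, as $u\to0$,*

$$\ln\Phi(u)=\frac{\ln^2(1/u)}{2\ln(1/\gamma)}+O\Big(\ln\frac1u\,\ln\ln\frac1u\Big).$$

*Proof.* Put $L=\ln(v/u)$ and $\lambda=\ln(1/\gamma)$. Every feasible choice has $d\le L/\lambda$ and $g_j\le\gamma^{d-j}v$. Therefore

$$\ln\Phi(u)\le\sum_{0\le i\le L/\lambda}\big(\ln(2|A|)+L-\lambda i\big)=\frac{L^2}{2\lambda}+O(L).$$

Conversely, $d=\lfloor(L-\ln2)/\lambda\rfloor$ and $g_j=\gamma^{d-j}v/(2d+2)$ are feasible. They give

$$\ln\Phi(u)\ge\sum_{i=0}^d\big(L-\lambda i-\ln(2d+2)\big)=\frac{L^2}{2\lambda}-O(L\ln L).\qquad\square$$

**Corollary 2.** *Fix $\gamma\ge1/2$, $|A|\ge2$, $v$ and $\delta<1/2$. Let $\varepsilon$ be small, let $|S|$ be sufficiently large in terms of $\varepsilon$, and let $1\le k\le\sqrt{|S|}$. The minimax sample complexity of transfer with at most $k$ wrong pairs at unknown positions is*

$$k\ln|S|\cdot\exp\Big(\frac{\ln^2(1/\varepsilon)}{2\ln(1/\gamma)}+O\Big(\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon\Big)\Big),$$

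*and TR-CHECK attains it. For fixed $\varepsilon$, it is $\Theta(k\ln|S|)$, whereas deterministic algorithms need $\Omega(|S|)$ even for $k=1$.*

*Proof.* Both $X$ and $\Psi$ are polynomial in $1/\varepsilon$, and $\ln n\ge\frac13\ln|S|$ for large $|S|$. Combine Theorem 2, Theorem 5(b) and Lemma 5. The last statement is Theorem 5(c). □

## 5 CONCLUDING REMARKS

Transition and reward probabilities can be transferred without knowing where they are accurate. In a large state space, TR-CHECK pays $O(\ln|S|)$ mistakes per wrong pair, which is optimal when few pairs are wrong. We determined the coefficient up to lower-order terms in its exponent. This answers the question left in (Oguni et al., 2014), and it shows that the deterministic greedy action choice of TR-MAX has to be given up.

The coefficient $\Phi$ is very large for long horizons. By Theorem 5, reducing it substantially requires additional structure in the task. Two gaps remain in our analysis. We have not optimized the polynomial factors or the constant rescaling of $\varepsilon$. Moreover, Theorem 3 depends on the support sizes while Theorem 2 does not, and we have not obtained the advantages of both from a single rule.
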